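# Honest Weak-Label Audits with an Estimated Channel: The Row Space Is Cheaper Than the Observed Fiber

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how short an honest interval for a clean risk can be when the weak-label channel is estimated. The setting is one covariate stratum with $d$ clean labels, $J$ weak labels, $n$ class-conditional calibration draws per clean label, and $N\ge n$ weakly labeled audit draws. Suppose the dual certificates of the sharp risk interval are bounded by $G$ and have slack at no more than $s$ clean labels; $s=0$ is the row-space condition. We construct one interval that is honest for every channel and whose excess length at such laws is at most
$$\min\Big\{1,\ G\Big(\frac{J^{1/4}(1+J/N)^{1/4}}{\sqrt n}+\sqrt{\frac{\min(s,J)}{n}}\Big)\Big\}$$
times a logarithmic factor. For 0–1 loss with $J\ge4$, $d\ge s+3$ and $G\ge2$, we prove a lower bound that matches up to logarithms and holds already at point-identified laws. With plentiful weak labels, row-space identification therefore costs about $\sqrt J$ calibration draws per class, with only logarithmic dependence on $d$. Identification through the observed fiber can cost nearly $J$. The general interval is not computationally efficient. For row-space laws we also give a linear-program audit, which attains the rate when $n\ge J$ or $N=O(n)$.

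## 1 Introduction

An audit from weak labels depends on knowing how those labels are generated. That knowledge usually comes from a small calibration set with clean labels. The weak alphabet, meanwhile, can be large: it may list all vote patterns of several labeling functions. How large must the calibration set be before the audit can report a short, valid interval?

Let $K$ be the channel, $r$ the weak-label law, and $L$ the loss vector of a fixed predictor. Anonymous (n.d.), which we call the source paper, shows that the risk $L^\top p$ is identified exactly when it is constant on the *observed fiber*
$$\Gamma=\{p\in\Delta_d:Kp=r\}.\tag{1.1}$$
This is weaker than the *row-space condition*, which asks for a corrected loss $g$ with $K^\top g=L$. To handle an estimated channel, the source paper places an $\ell_1$ confidence ball around each column and optimizes over the resulting confidence fiber. The radii are at least of order $\min\{1,\sqrt{J/n}\}$. When $n\le(J-1)/3$, every ball is the whole simplex and the interval is uninformative.

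We show that the room for improvement depends on why the risk is identified. If a bounded corrected loss exists, roughly $\sqrt J$ draws per class are enough, even when there are as many classes as weak labels. If identification also relies on the constraints $p_y\ge0$, each constraint used adds to the cost. When order $J$ of them are used, the source paper's rate is optimal up to logarithms.

**Contributions.** The main result is a minimax rate that interpolates between the two notions of identification. First, we give an honest interval that attains the rate without knowing $s$ or $G$, and without rank, conditioning or fiber-stability assumptions. Second, we prove matching lower bounds for 0–1 loss. The cost of slack labels persists when $r$ is known exactly. Third, we give a linear-program audit for row-space laws. Both upper bounds rest on a norm, learned by optimal design, in which a small mixture residual makes all bounded empirical corrected losses nearly interchangeable.

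**Scope.** We use the source paper's finite-stratum model with one stratum. For several strata with known target weights, one can divide the error budget and average the intervals. Calibration is class-conditional, as in that paper's simulation, so the calibration counts carry no information about $p$. An i.i.d. clean sample from the audited population would give a root-$n$ interval directly.

## 2 Setup

The channel $K$ has columns $k_1,\dots,k_d\in\Delta_J$, where $J\ge2$. A *law* is a pair $(K,p)$ with $p\in\Delta_d$, and $r=Kp$. The loss $L\in[0,1]^d$ is known. The *0–1 loss* is $L=(1,\dots,1,0)^\top$.

We observe $n$ draws from each $k_y$ and $N\ge n$ draws from $r$, all independent. The value $N=\infty$ means that $r$ is known. Fix $\delta\in(0,1/10]$. An interval is *honest* if it covers $L^\top p$ with probability at least $1-\delta$ under every law.

The sharp identified interval is $\mathcal I=[\underline R,\overline R]$, the range of $L^\top p$ over $\Gamma$. By LP duality there are *certificates* $a,b\in\mathbb R^J$ with
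$$K^\top a\le L\le K^\top b,\qquad a^\top r=\underline R,\qquad b^\top r=\overline R.\tag{2.1}$$

**Definition 2.1 (Slack and minimax length).** A law is *$(s,G)$-certified* if (2.1) has a solution $a,b\in[-G,G]^J$ for which each of $K^\top a\le L$ and $L\le K^\top b$ is strict in at most $s$ coordinates. Let $\mathcal P(s,G)$ be the set of such laws with $\underline R=\overline R$, and put
$$W(s,G)=\inf_{\widehat{\mathcal C}\text{ honest}}\ \sup_{\mathcal P(s,G)}\mathbb E\,\mathrm{length}(\widehat{\mathcal C}).$$

The class $\mathcal P(0,G)$ consists of the laws with a corrected loss bounded by $G$. At a point-identified law, complementary slackness shows that a slack label has zero mass throughout $\Gamma$. So $s$ counts the inactive labels on which the certificates rely.

Throughout,
$$\lambda=\log\frac{Jdn}{\delta},\qquad \bar s=\min(s,J),\qquad \tau=\frac{J^{1/4}(1+J/N)^{1/4}}{\sqrt n},\qquad \psi=\min\big\{1,\,G(\tau+\sqrt{\bar s/n})\big\}.$$
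The letters $c,C$ denote positive absolute constants. Inequalities between vectors or matrices are entrywise, except for the semidefinite order $\preceq$. We write $\|x\|_A^2=x^\top Ax$, and $f^2$ is the entrywise square of a vector $f$.

## 3 The Minimax Length

**Theorem 3.1 (Upper bound).** *For every $L\in[0,1]^d$ and $N\ge n$ there is an interval $\widehat{\mathcal C}\subseteq[0,1]$ with the following properties.*

1. *Under every law, $\mathcal I\subseteq\widehat{\mathcal C}$ with probability at least $1-\delta/n$.*
2. *For all $s\ge0$ and $G\ge1$, under every $(s,G)$-certified law, with probability at least $1-\delta/n$,*
$$\widehat{\mathcal C}\subseteq[\underline R-C\lambda^3\psi,\ \overline R+C\lambda^3\psi].$$

*In particular, $W(s,G)\le C\lambda^3\psi$.*

**Theorem 3.2 (Lower bound).** *Let $L$ be the 0–1 loss, $J\ge4$, $d\ge s+3$, $G\ge2$ and $n\le N\le\infty$. Then*
$$W(s,G)\ge c\min\{1,G\tau\}+c\,\frac{\min\{1,G\sqrt{\bar s/n}\}}{\log^2(2+\bar s)}.\tag{3.1}$$
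*Moreover, for each $\kappa\in(0,1)$ there is $c_\kappa>0$ such that $W(s,G)\ge c_\kappa$ whenever $n\le\bar s^{\,\kappa}$.*

Under the hypotheses of Theorem 3.2, $W(s,G)$ therefore equals $\psi$ up to logarithms. When $N\ge\max(n,J)$, the calibration size needed for a small length $\varepsilon$ is, up to logarithms,
$$n\approx G^2\,\frac{\sqrt J+\min(s,J)}{\varepsilon^2}.$$
When $N=n$, the further term $J^{2/3}(G/\varepsilon)^{4/3}$ appears. The two theorems immediately give a separation.

**Corollary 3.3 (Row space versus fiber).** *Take 0–1 loss, $d=J$, fixed $\delta$, known $r$, and $n=\lfloor J^\kappa\rfloor$ with $1/2<\kappa<1$. As $J\to\infty$,*
$$W(0,2)=J^{1/4-\kappa/2+o(1)}\to0,\qquad\text{whereas}\qquad \liminf W(J-3,2)>0.$$

Both classes contain only point-identified laws whose certificates are bounded by $2$. The $\ell_1$ confidence fiber returns $[0,1]$ on both for large $J$. That outcome is unavoidable, up to a constant, for the second class only.

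## 4 Why a Corrected Loss Is Cheap to Use

Split the data into independent folds. Fold $i$ gives an empirical channel $\widehat K_i$ with columns $\widehat k_{iy}$, and an empirical weak law $\widehat r_i$. Each uses $n_0$ draws per distribution, except that $\widehat r_0$ uses $N_0\ge n_0$ draws. Define
$$u=\sqrt{\lambda/n_0},\qquad \frac1V=\frac{\lambda}{N_0}+\frac1J,\qquad \nu=\widehat r_0+\frac1V\mathbf 1,\qquad D=\mathrm{diag}(\nu).$$
We assume $u\le1$, since otherwise the audits report $[0,1]$. Then $V\ge2/3$.

Choose $w\in\Delta_d$ to maximize the concave function $\log\det H(w)$, where
$$H(w)=D+\frac{J}{u^2V}\sum_yw_y\,\widehat k_{0y}\widehat k_{0y}^\top,$$
and set $M=H(w)^{-1}$.

**Lemma 4.1 (Design norm).** *For all $y$ and all $v,x\in\mathbb R^J$,*
$$\|\widehat k_{0y}\|_M\le u\sqrt V,\qquad \|Mx\|_D\le\|x\|_M\le\|x\|_{D^{-1}},\tag{4.1}$$
$$|v^\top x|\le\sqrt{2J/V}\,\big(\|v\|_\infty+u^{-1}\|\widehat K_0^\top v\|_\infty\big)\,\|x\|_M.\tag{4.2}$$

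By (4.1), no column is much longer than its own sampling noise. This removes the polynomial dependence on $d$. We apply (4.2) to the difference between a true corrected loss and an empirical one. The two may be far apart, but they nearly agree on every $x$ that is small in the design norm.

**A linear-program audit.** Use three folds with $N_0=n_0=\lfloor n/3\rfloor$. Let $\widehat g$ minimize $\|v\|_\infty+u^{-1}\|\widehat K_0^\top v-L\|_\infty$, and let $f_y=M\widehat k_{1y}$. For a large absolute constant $C_1$, let $\widehat\Gamma$ be the set of $q\in\Delta_d$ satisfying
$$\widehat K_0q\le C_1\nu,\qquad \max_y|f_y^\top(\widehat K_2q-\widehat r_2)|\le C_1u^2\sqrt V,\qquad |\widehat g^\top(\widehat K_2q-\widehat r_2)|\le C_1u\|\widehat g\|_\infty.\tag{4.3}$$
Report the range of $L^\top q$ over $\widehat\Gamma$, or $[0,1]$ if $\widehat\Gamma$ is empty.

**Theorem 4.2 (LP audit).** *Under every law, this interval contains $\mathcal I$ with probability at least $1-\delta/n$. Under every law in $\mathcal P(0,G)$, with probability at least $1-\delta/n$ its length is at most*
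$$CG\lambda^{3/4}\big(J^{1/4}n^{-1/2}+J^{1/2}n^{-3/4}\big).$$

The audit needs one concave maximization and three LPs. When $n\ge J$ or $N=O(n)$, the expression in parentheses is of order $\tau$.

## 5 Audits with Plentiful Weak Labels

When $n<J$ and $N\gg n$, the LP bound exceeds $\tau$. The obstacle is that a wrong mixture can give large weight to a column whose mass is not dominated by $r$. For Theorem 3.1 we search over mixtures one weight scale at a time, so that domination is needed only along the path to a true mixture.

If $r$ is known, simulate $N=\max(n,J)$ draws from it. Use $B=\lceil C\lambda\rceil$ folds, with $n_0=\lfloor n/B\rfloor$ and $N_0=\lfloor N/B\rfloor$. Put
$$\rho=\lambda\sqrt V,\qquad \zeta=u\sqrt\rho,\qquad \operatorname{res}(q)=\|Kq-r\|_M.$$
If $n<B$, $u>1$ or $\zeta>1$, report $[0,1]$. Otherwise let $S\in\{1,2,4,\dots\}$ be the least power of two with $S\ge\sqrt V$, so that $S\le2\sqrt V$.

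A *scale* is a power of two $\alpha\in[2/S,16]$. Write $[q]_\alpha=\alpha\lfloor q/\alpha\rfloor$, entrywise. Call a vector $t\in[0,\alpha]^d$ *$\alpha$-regular* if
$$\|t\|_1\le8,\qquad Kt\le C\rho\nu,\qquad \|Kt^2\|_{D^{-1}}^2\le C\lambda\alpha.$$

We call an event *likely* if, for any prescribed absolute $A$, its failure probability is at most $e^{-A\lambda}$ once the constants are large enough. An intersection of $e^{O(\lambda)}$ likely events is likely. Tuning constants are fixed in the order in which they are introduced. For the analysis, choose $p\in\Gamma$ with $L^\top p=\overline R$; this does not change the distribution of the data.

**Lemma 5.1 (Candidates).** *Fold $0$ and $O(\lambda)$ further folds determine a set $\mathcal Q\subseteq\{q\in S^{-1}\mathbb Z_{\ge0}^d:\|q\|_1\le8\}$ for which the following are likely.*

1. *For every $q\in\mathcal Q$ and every scale $\alpha$, the vector $q-[q]_\alpha$ is $\alpha$-regular.*
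2. *Some $q^*\in\mathcal Q$, depending only on fold $0$ and the law, satisfies $[q^*]_\alpha\le2p$ at every scale, and*
$$\operatorname{res}(q^*)\le C\zeta,\qquad \|(\widehat K_0-K)(q^*-p)\|_{D^{-1}}\le C\zeta.$$

Next fix $(s,G)$ and build a dictionary $\mathcal V$ from fold $0$.

- If $s\le J$, consider each $\sigma\in(Gu\mathbb Z)^d\cap[0,G]^d$ with at most $s$ nonzero entries. Include one $v\in[-G,G]^J$ with $\|\widehat K_0^\top v-L-\sigma\|_\infty\le C_2Gu$, if one exists.
- If $s>J$, include every $v\in(Gu\mathbb Z)^J\cap[-G,G]^J$ with $\widehat K_0^\top v\ge L-C_2Gu\mathbf 1$.

With a fresh fold, labeled $1$, define the debiased score and its precision:
$$U(q)=\min_{v\in\mathcal V}\big\{v^\top\widehat r_1+v^\top(\widehat K_0-\widehat K_1)q\big\},\qquad \eta=G\big(\zeta\sqrt{J/V}+u\sqrt{1+\bar s}\big).$$
An empty minimum is $+\infty$.

**Lemma 5.2 (Score).** *Under every law, it is likely that $U(q^*)\ge\overline R-C_3\eta$. If the law has an upper certificate $b\in[-G,G]^J$ with at most $s$ slack labels, it is also likely that*
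$$U(q)\le\overline R+C\eta+CG\sqrt{J/V}\,\operatorname{res}(q)\qquad\text{for all }q\in\mathcal Q.$$

**Lemma 5.3 (Tournament).** *Let $\mathcal A\subseteq\mathcal Q$ be determined by the folds used so far. There is a test using $O(\lambda)$ fresh folds for which the following are likely. It accepts if $q^*\in\mathcal A$. If it accepts, then some $q\in\mathcal A$ has $\operatorname{res}(q)\le C\lambda\zeta$.*

For each $\theta\in\{0,1/n,\dots,1\}$, apply this test to
$$\mathcal A_\theta=\{q\in\mathcal Q:U(q)\ge\theta-C_3\eta\}.$$
The upper limit for $(s,G)$ is $1/n$ plus the largest accepted $\theta$, capped at $1$. It is $1$ if nothing is accepted.

The audit reports the smallest such limit over $s\in\{0,\dots,d\}$ and $G\in\{1,\dots,n+1\}$. The lower limit is obtained by applying the same procedure to $\mathbf 1-L$. If the two limits cross, it reports $[0,1]$.

## 6 Why Slack Labels Are Expensive

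All our lower bounds come from one reduction. It turns a short interval at a point-identified law into a test of membership in a convex hull.

**Lemma 6.1 (Reduction).** *Assume the hypotheses of Theorem 3.2, and let $1\le t\le s+1$. Suppose two priors on tuples $(Q,P_1,\dots,P_t)$ of distributions on $J-2$ symbols satisfy the following.*

1. *Under the first, $Q\in\mathrm{conv}\{P_i\}$ almost surely.*
2. *Under the second, with probability at least $1/2$, the $\ell_1$ distance from $Q$ to $\mathrm{conv}\{P_i\}$ is at least $\varepsilon>0$.*
3. *The two marginal laws of the following data are within total variation $1/10$: $n$ draws from each $P_i$ and $2N$ draws from $Q$, or $Q$ itself if $N=\infty$.*

*Then $W(s,G)\ge c\min\{1,G\varepsilon\}$.*

The case $t=1$ is closeness testing and gives the term $\tau$. Adding point masses to the hull turns membership into order $\bar s$ one-sided constraints on a single unknown column. This gives the second term of (3.1).

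## 7 Related Work

**Weak-label evaluation.** The observed fiber, its dual certificates and confidence fibers are from the source paper. Its Theorem 4.6 bounds the excess width for fixed alphabets under a stability assumption. Its Proposition 3.5 bounds interval length below by the identification width, which is zero on the classes $\mathcal P(s,G)$. Polo et al. (2024) also bound performance metrics by partial identification. Ji et al. (2023) obtain valid inference from estimated dual variables.

**Mixtures with sampled components.** Our model is also label shift with a discrete feature. The guarantees of Lipton et al. (2018), Garg et al. (2020) and Lecestre (2025) for the class proportions use invertibility or separation of the components.

The closest results with fewer samples than symbols concern two components. Gerber and Polyanskiy (2024) characterize likelihood-free testing between two sampled distributions. Gerber et al. (2023) test the weight in a two-component mixture. Aliakbarpour et al. (2019) test whether a distribution is such a mixture.

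The quantity $\tau$ is the known separation rate for closeness testing (Paninski, 2008; Chan et al., 2014; Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). What is new here is that this rate suffices for honest intervals with arbitrarily many unknown components, at a logarithmic price in their number, and that slack labels determine the remaining cost.

**Techniques.** The weights $\nu$ are a form of flattening (Diakonikolas and Kane, 2016). The first bound in (4.1) is the argument of Kiefer and Wolfowitz (1960). Sparse rounding is Maurey's method (Pisier, 1981), and the score has the doubly robust form of Robins et al. (1994). Tournament selection appears in Devroye and Lugosi (2001), Ajtai et al. (2016), and Lugosi and Mendelson (2020).

Our first two pairs of priors are versions of the closeness-testing constructions cited above. The third follows the moment-matching approach to positivity testing of Juditsky and Nemirovski (2002) and Blanchard et al. (2018).

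## 8 Limitations and Broader Impact

The bounds leave logarithmic gaps, and we have not optimized constants. The lower bound is for 0–1 loss, and the case $N<n$ is not treated. The audit of Theorem 3.1 enumerates exponentially many candidates. We do not know whether the row-space rate can be attained in polynomial time when $n<J$ and $N\gg n$.

All guarantees require the calibration draws and the audited population to share the same channel. Under that assumption, the results suggest checking how many inactive labels an identification argument uses before setting a calibration budget.

## 9 Reproducibility Statement

The paper contains no experiments. Appendix A proves all results from the Hoeffding, Bernstein and McDiarmid inequalities and one further concentration theorem, stated in A.1.

## References

M. Ajtai, V. Feldman, A. Hassidim, and J. Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 2016.

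M. Aliakbarpour, R. Kumar, and R. Rubinfeld. Testing mixtures of discrete distributions. *COLT*, 2019.

Anonymous. Target-risk identification and honest inference from weak labels: The observed fiber, not the row space. Manuscript under review, n.d.

B. Bhattacharya and G. Valiant. Testing closeness with unequal sized samples. *NeurIPS*, 2015.

G. Blanchard, A. Carpentier, and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 2018.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

S. Garg, Y. Wu, S. Balakrishnan, and Z. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.

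P. Gerber, T. Jiang, Y. Polyanskiy, and R. Sun. Kernel-based tests for likelihood-free hypothesis testing. *NeurIPS*, 2023.

P. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory*, 2024.

W. Ji, L. Lei, and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.

A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 2002.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

A. Lecestre. Robust label shift quantification. arXiv:2502.03174, 2025.

Z. Lipton, Y.-X. Wang, and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 2020.

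P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Annals of Probability*, 2000.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

F. M. Polo, S. Maity, M. Yurochkin, M. Banerjee, and Y. Sun. Weak supervision performance evaluation via partial identification. *NeurIPS*, 2024.

J. Robins, A. Rotnitzky, and L. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 1994.

## A Proofs

### A.1 Concentration bounds

We use Talagrand's inequality in the following form (Massart, 2000). Let $X_i$ be independent centered vectors with $\|X_i\|_2\le\beta$. With probability at least $1-e^{-x}$,
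$$\Big\|\sum_iX_i\Big\|_2\le2\Big(\sum_i\mathbb E\|X_i\|_2^2\Big)^{1/2}+C\Big\|\sum_i\mathbb EX_iX_i^\top\Big\|_{\rm op}^{1/2}\sqrt x+C\beta x.\tag{A.1}$$

By Bernstein's inequality for each entry, it is likely that
$$r\le C\nu,\qquad K\le2\widehat K_0+C_0u^2,\qquad \widehat K_0\le2K+C_0u^2.\tag{A.2}$$

Since $\mathbb E\|\widehat k_{iy}-k_y\|_2\le n_0^{-1/2}$, McDiarmid's inequality makes $\|\widehat k_{iy}-k_y\|_2\le Cu$ likely. Combining this with $D^{-1}\preceq VI$ and (4.1) gives
$$\|\widehat k_{iy}-k_y\|_{D^{-1}}\le Cu\sqrt V,\qquad \|k_y\|_M\le Cu\sqrt V.\tag{A.3}$$

For $v$ independent of fold $i$, Hoeffding's inequality makes the following likely:
$$\|(\widehat K_i-K)^\top v\|_\infty+|v^\top(\widehat r_i-r)|\le Cu\|v\|_\infty.\tag{A.4}$$

Whenever a fresh fold is used below, we condition on all earlier folds and on the likely events already established.

### A.2 Proof of Lemma 4.1

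Let $T=J/(u^2V)$. The partial derivative of $\log\det H$ in $w_y$ is $T\|\widehat k_{0y}\|_M^2$. At a maximizer over the simplex, each partial derivative is at most their $w$-weighted average. That average is $\mathrm{tr}\{M(H-D)\}\le J$, which proves the first bound.

Since $D\preceq H$, we have $MDM\preceq M\preceq D^{-1}$. This proves the rest of (4.1).

Finally, $\|\nu\|_1=1+J/V\le2J/V$, so
$$\|v\|_H^2\le\frac{2J}V\|v\|_\infty^2+T\|\widehat K_0^\top v\|_\infty^2.$$
Now (4.2) follows from $|v^\top x|\le\|v\|_H\|x\|_M$. ∎

### A.3 Proof of Theorem 4.2

Here $N_0=n_0$, so $u^2\le1/V\le\min_z\nu_z$. Hence $\|f\|_\infty\le\|f\|_D/u$ for every $f$.

For $f$ independent of fold $i$, Bernstein's inequality makes it likely that, for all $y$,
$$|f^\top(\widehat k_{iy}-k_y)|\le Cu(k_y^\top f^2)^{1/2}+Cu^2\|f\|_\infty.$$
Average over $y$ and apply Jensen's inequality. Simultaneously for all $q\in\Delta_d$ with $Kq\le C\nu$,
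$$|f^\top(\widehat K_i-K)q|\le Cu\|f\|_D.\tag{A.5}$$
The same bound holds for $f^\top(\widehat r_i-r)$. We apply these bounds to the vectors $f_y$ on fold $2$ and to the vectors $Mk_y$ on fold $1$. By (4.1) and (A.3), all of them have $D$-norm at most $Cu\sqrt V$.

Every $q\in\Gamma$ has $Kq=r\le C\nu$. By (A.2), (A.5) and (A.4), it satisfies the three constraints in (4.3) when $C_1$ is large. This proves coverage.

Now take $q\in\widehat\Gamma$ and put $h=q-p$, so $\|h\|_1\le2$. By (A.2) and the first constraint, $Kq\le C\nu$. The second constraint and (A.5) then give $|f_y^\top Kh|\le Cu^2\sqrt V$. Since $\sum_yh_yf_y=M\widehat K_1h$,
$$\|Kh\|_M^2=\sum_yh_y\,f_y^\top Kh-\sum_yh_y\,(Mk_y)^\top(\widehat K_1-K)h\le Cu^2\sqrt V.$$

Suppose $K^\top g=L$ with $\|g\|_\infty\le G$. By (A.4), the objective defining $\widehat g$ is at most $CG$ at $g$, and therefore also at $\widehat g$. The third constraint and (A.4) give $|\widehat g^\top Kh|\le CGu$. Applying (4.2) to $g-\widehat g$,
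$$|L^\top h|\le|\widehat g^\top Kh|+|(g-\widehat g)^\top Kh|\le CG\sqrt{J/V}\,uV^{1/4}=CGuJ^{1/4}(1+J\lambda/n_0)^{1/4}.$$
This is the stated bound. When $n<3$ or $u>1$, that bound is at least a constant and the claim is trivial. (Note that $G\ge\|L\|_\infty$, and that in this case reporting $[\min_yL_y,\max_yL_y]$, which always covers, gives length at most $G$. We use this default in place of $[0,1]$ for the LP audit.) ∎

### A.4 Proof of Lemma 5.1

In A.4–A.6 we repeatedly use $\rho\ge1$, $\nu\ge1/V$ and $u^2\sqrt V\le\zeta^2\le1$.

*Estimating $\|Kw\|_{D^{-1}}$ up to constants.* Call an entry $(z,y)$ *heavy* if $\widehat K_0(z,y)\ge2C_0u^2$, and *light* otherwise. Superscripts $\mathrm h$ and $\mathrm l$ denote restriction to these entries. By (A.2), $K^{\rm h}$ and $\widehat K_0^{\rm h}$ agree within a factor $4$, and $K^{\rm l}\le5C_0u^2$.

Let $\Sigma=(K^{\rm l})^\top D^{-1}K^{\rm l}$. On two fresh folds $i,i'$, the statistic $(\widehat k_{iy}^{\rm l})^\top D^{-1}\widehat k_{i'y'}^{\rm l}$ is an unbiased two-sample U-statistic for $\Sigma_{yy'}$. Its kernel has second moment at most $V\Sigma_{yy'}$. Each of its two projections has second moment at most $Cu^2V\Sigma_{yy'}$. Its variance is therefore at most
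$$\big(V/n_0^2+Cu^2V/n_0\big)\Sigma_{yy'}\le Cu^4V\Sigma_{yy'}\le C\Sigma_{yy'}.$$

Let $\widehat\Sigma$ be the entrywise median over $O(\lambda)$ pairs of folds. By Chebyshev's and Hoeffding's inequalities, it is likely that
$$|\widehat\Sigma_{yy'}-\Sigma_{yy'}|\le C\Sigma_{yy'}^{1/2}\le\tfrac12\Sigma_{yy'}+C\qquad\text{for all }y,y'.$$
Define $\chi(w)=\|\widehat K_0^{\rm h}w\|_{D^{-1}}^2+w^\top\widehat\Sigma w$. All entries involved are nonnegative. So $1+\chi(w)$ and $1+\|Kw\|_{D^{-1}}^2$ agree within a constant factor for all $w\ge0$ with $\|w\|_1\le8$. For a large constant $C_1$, set
$$\mathcal Q=\big\{q\in S^{-1}\mathbb Z_{\ge0}^d:\ \|q\|_1\le8,\ \ \widehat K_0q\le C_1\rho\nu,\ \ \chi([q]_{2/S})\le C_1\big\}.$$

*Part 1.* Since $u^2\le\rho/V$, (A.2) gives $Kq\le C\rho\nu$ for $q\in\mathcal Q$. Hence $\|Kq\|_{D^{-1}}^2\le C\rho$.

Let $t=q-[q]_\alpha$. Treating $q_y\ge2/S$ and $q_y\le1/S$ separately gives $t^2\le2\alpha[q]_{2/S}+q/S$. Therefore
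$$\|Kt^2\|_{D^{-1}}^2\le C\alpha^2+C\rho/S^2\le C\lambda\alpha.$$
The other two conditions for regularity follow from $0\le t\le q$.

*Part 2.* Round each $p_y$ independently to an adjacent multiple of $1/S$, preserving its mean. Call the result $q$. Then $\mathrm{Var}(q_y)\le p_y/S$. By (A.3),
$$\mathbb E\|K(q-p)\|_M^2+\mathbb E\|(\widehat K_0-K)(q-p)\|_{D^{-1}}^2\le Cu^2V/S\le C\zeta^2.$$
Also $\mathbb E\|q\|_1=1$. By Bernstein's inequality, $Kq\le2r+C\lambda/S$ with probability at least $7/8$.

Markov's inequality now gives a realization $q^*$ that satisfies both norm bounds in the lemma, $\|q^*\|_1\le8$, and $Kq^*\le C\rho\nu$. By (A.2), also $\widehat K_0q^*\le C\rho\nu$.

If $q_y^*\ge2/S$, then $p_y\ge q_y^*-1/S\ge q_y^*/2$. Thus $[q^*]_\alpha\le2p$ at every scale. In particular,
$$\|K[q^*]_{2/S}\|_{D^{-1}}^2\le4\|r\|_{D^{-1}}^2\le C.$$
None of the constants in this part depends on $C_1$. So $q^*\in\mathcal Q$ when $C_1$ is large. ∎

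### A.5 Proof of Lemma 5.2

Since $1/u\le\sqrt n$, we have $|\mathcal V|\le e^{C\bar s\lambda}$. Apply Hoeffding's inequality on fold $1$ to every $v\in\mathcal V$ and every column. It is likely that, for all $v\in\mathcal V$ and $q\in\mathcal Q$, the expression in the definition of $U$ is within $CGu\sqrt{1+\bar s}$ of
$$\Phi(v,q)=v^\top r+v^\top(\widehat K_0-K)q.$$

Every $v\in\mathcal V$ satisfies $\widehat K_0^\top v\ge L-C_2Gu\mathbf 1$ and $\|v\|_D\le G\sqrt{2J/V}$. By Lemma 5.1,
$$\Phi(v,q^*)=v^\top\widehat K_0p+v^\top(\widehat K_0-K)(q^*-p)\ge\overline R-C\eta.$$
This proves the first claim.

For the second, apply (A.4) to $b$ on fold $0$. If $s\le J$, round the slack vector $K^\top b-L\in[0,G]^d$ down to the grid and call it $\sigma$. For large $C_2$, the vector $b$ is itself an admissible choice for $\sigma$, so the dictionary has an entry for $\sigma$. If $s>J$, round $b$ toward zero. In both cases some $v\in\mathcal V$ has $\|\widehat K_0^\top(v-b)\|_\infty\le CGu$. For this $v$, use the identity
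$$\Phi(v,q)=b^\top r+(v-b)^\top\widehat K_0q+b^\top(\widehat K_0-K)q-(v-b)^\top(Kq-r).$$
The first term is $\overline R$. The next two are at most $CGu$. By (4.2), the last is at most $CG\sqrt{J/V}\operatorname{res}(q)$ in absolute value. ∎

### A.6 Proof of Lemma 5.3

**Noise bounds.** Let $t,t'$ be fixed $\alpha$-regular vectors and let $f$ be fixed. Let $\xi=(\widehat K-K)t$ and $\xi'=(\widehat K'-K)t'$ come from two fresh folds. We claim that, for any prescribed absolute $A$, with probability at least $1-e^{-A\lambda/\alpha}$,
$$|f^\top\xi|\le C\zeta\|f\|_D,\qquad \|\xi\|_{D^{-1}}\le C\big(\sqrt{\alpha V/n_0}+\zeta\big),\qquad |\xi^\top M\xi'|\le C\zeta^2.\tag{A.6}$$

Put $\Omega=\mathrm{diag}(Kt^2)$, and define $\Omega'$ from $t'$ in the same way. Let $\mathbf e_z$ be the $z$th unit vector. For a fixed matrix $F$, (A.1) with $x=C\lambda/\alpha$ gives
$$\|F\xi\|_2\le2\sqrt{\mathrm{tr}(F\Omega F^\top)/n_0}+Cu\alpha^{-1/2}\|F\Omega^{1/2}\|_{\rm op}+Cu^2\max_z\|F\mathbf e_z\|_2.\tag{A.7}$$
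Regularity gives $\Omega\preceq C\alpha\rho D$. Also $\|F\mathbf e_z\|_2\le\sqrt V\|FD^{1/2}\|_{\rm op}$. So the last two terms of (A.7) are at most $C\zeta\|FD^{1/2}\|_{\rm op}$.

When $F=f^\top$, the first term is absorbed by the second, which proves the first bound in (A.6). When $F=D^{-1/2}$, the trace is at most $8\alpha V$, which proves the second.

For the third, condition on $\xi$ and apply (A.7) to $\xi'$ with $F=(M\xi)^\top$:
$$|\xi^\top M\xi'|\le Cu\alpha^{-1/2}\|\Omega'^{1/2}M\xi\|_2+Cu^2\|M\xi\|_\infty.\tag{A.8}$$
We have $\|M\mathbf e_z\|_D\le\sqrt V$. The first bound in (A.6) and a union bound over $z$ therefore give $\|M\xi\|_\infty\le C\zeta\sqrt V$.

Next, $\|D^{1/2}MD^{1/2}\|_{\rm op}\le1$ and regularity imply
$$\mathrm{tr}(\Omega'M\Omega M)\le\|D^{-1}\Omega'\|_{\rm F}\|D^{-1}\Omega\|_{\rm F}\le CV\lambda\alpha,\qquad \|\Omega'^{1/2}MD^{1/2}\|_{\rm op}\le C\sqrt{\alpha\rho}.$$
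Applying (A.7) with $F=\Omega'^{1/2}M$ yields $\|\Omega'^{1/2}M\xi\|_2\le C\sqrt\alpha\,(u\sqrt V+\zeta\sqrt\rho)$. Substituting into (A.8) proves (A.6).

The bounds also hold at $\alpha=16$ with $\widehat r-r$ in place of either noise vector. To see this, regard $r\le C\nu$ as an extra column with weight one.

**A match.** Let $q,q'\in\mathcal Q$ have the same head $h=[q]_\alpha=[q']_\alpha$. Their tails are $t=q-h$ and $t'=q'-h$. On two fresh folds, compute $f=M\widehat K(q-q')$. Let $\bar f$ be $f$ clipped entrywise at $\pm\|f\|_D\sqrt\alpha/u$, and put
$$X=f^\top\widehat K'(t+t')+2\bar f^\top(\widehat K'h-\widehat r').$$
Declare $q'$ the winner if $X>0$, and $q$ otherwise.

Suppose $h\le2p$, and write $\Delta=\operatorname{res}(q)+\operatorname{res}(q')$. We claim that, with probability at least $1-e^{-A\lambda/\alpha}$,
$$\big|X-\{\operatorname{res}(q)^2-\operatorname{res}(q')^2\}\big|\le C_4\zeta(\Delta+\zeta),\tag{A.9}$$
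where we take $C_4\ge1$. With $x=Kq+Kq'-2r$, the error equals
$$(Mx)^\top(\widehat K-K)(t-t')\;+\;f^\top(\widehat K'-K)(t+t')\;+\;2\big\{\bar f^\top(\widehat K'h-\widehat r')-f^\top(Kh-r)\big\}.$$

The first term is at most $C\zeta\Delta$, by (A.6) and $\|Mx\|_D\le\Delta$.

For the second, write $f=MK(q-q')+M(\widehat K-K)(t-t')$. The first summand is fixed and has $D$-norm at most $\Delta$. By (A.6), the two summands contribute at most $C\zeta\Delta$ and $C\zeta^2$.

For the third, we use $Kh\le2r\le C\nu$. Clipping changes the mean by at most
$$\frac{u\,(Kh+r)^\top f^2}{\|f\|_D\sqrt\alpha}\le\frac{Cu\|f\|_D}{\sqrt\alpha}.$$
Given $f$, the clipped statistic has variance at most $C\|f\|_D^2/n_0$, and its summands are bounded by $2\|f\|_D\sqrt\alpha/(un_0)$. Bernstein's inequality at level $C\lambda/\alpha$ bounds its deviation by $Cu\|f\|_D/\sqrt\alpha$ as well. By (4.1) and (A.6),
$$\|f\|_D\le\Delta+C\big(\sqrt{\alpha V/n_0}+\zeta\big).$$
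Since $u/\sqrt\alpha\le\zeta$ and $u\sqrt{V/n_0}\le\zeta^2$, the third term is at most $C\zeta(\Delta+\zeta)$. This proves (A.9).

If the two residuals differ by more than $2C_4\zeta$, then $\Delta>\zeta$, and their squares differ by more than $C_4\zeta(\Delta+\zeta)$. So on the event (A.9), the winner's residual exceeds the loser's by at most $2C_4\zeta$.

**The tournament.** Reject if $\mathcal A$ is empty. Otherwise start with all of $\mathcal A$ and process the scales in increasing order, using two fresh folds per scale. At scale $\alpha$, group the survivors by $[q]_\alpha$. Play every pair within each group once, and keep one member with the most wins. Since $[q]_{16}=0$, a single champion $\widehat q$ remains after $O(\lambda)$ scales.

The survivors entering scale $\alpha$ have distinct values of $[q]_{\alpha/2}$. So there are at most $(d+1)^{16/\alpha}$ of them, and at most $e^{32\lambda/\alpha}$ matches.

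Suppose $q^*\in\mathcal A$. At every scale, the group with head $[q^*]_\alpha$ is nonempty and its head is at most $2p$. For large $A$, it is likely that (A.9) holds for all matches in this group.

In a round-robin, a player with the most wins either beats any given opponent or beats someone who does. Hence the survivor's residual exceeds the smallest in its group by at most $4C_4\zeta$. Induction over the scales gives
$$\operatorname{res}(\widehat q)\le\operatorname{res}(q^*)+C\lambda\zeta\le C\lambda\zeta.$$

**Validation.** On two last folds, compute $Y=(\widehat K\widehat q-\widehat r)^\top M(\widehat K'\widehat q-\widehat r')$. The champion is $16$-regular whether or not $q^*\in\mathcal A$. So (A.6) makes it likely that
$$|Y-\operatorname{res}(\widehat q)^2|\le C\zeta\{\operatorname{res}(\widehat q)+\zeta\}.$$
Accept if $Y\le C_5\lambda^2\zeta^2$, with $C_5$ large. Both assertions of the lemma follow. ∎

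### A.7 Proof of Theorem 3.1

There are $e^{O(\lambda)}$ triples $(s,G,\theta)$. So all the required likely events, for both endpoints, hold together with probability at least $1-e^{-\lambda}\ge1-\delta/n$.

For every $(s,G)$, Lemma 5.2 gives $q^*\in\mathcal A_\theta$ at $\theta=\lfloor n\overline R\rfloor/n$. By Lemma 5.3 this $\theta$ is accepted. Hence every upper limit is at least $\overline R$.

Suppose the law is $(s,G)$-certified. We may assume $G\le n$, since otherwise $\psi=1$. Round $G$ up to an integer. By Lemmas 5.2 and 5.3, every $\theta$ accepted in the run for $(s,G)$ satisfies $\theta\le\overline R+C\lambda\eta$. The grid step $1/n$ is at most $\eta$.

Since $n_0\ge cn/\lambda$ and $N_0\ge cN/\lambda$, we have $u\le C\lambda/\sqrt n$ and
$$\zeta\sqrt{J/V}=u\sqrt\lambda\,J^{1/4}(1+J\lambda/N_0)^{1/4}\le C\lambda^2\tau.$$
Thus $\lambda\eta\le C\lambda^3G(\tau+\sqrt{\bar s/n})$. These estimates also show that $\lambda^2\tau\ge c$ whenever the audit defaults to $[0,1]$, so the claim holds in that case too.

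For the lower endpoint, $\mathbf 1-a$ is an upper certificate for $\mathbf 1-L$. It is bounded by $G+1$ and has the same slack labels as $a$.

Finally, the failure event adds at most $\delta/n\le\psi$ to the expected length. ∎

### A.8 Proof of Lemma 6.1

Add two symbols, $*$ and $\circ$, and let $\gamma=\min\{1/2,G\varepsilon/16\}$. Define
$$k_i=P_i\ \ (i\le t),\qquad k_{d-1}=(1-\gamma)Q+\gamma\mathbf e_*,\qquad k_d=\mathbf e_*.$$
Give every remaining label the column $\mathbf e_\circ$. Let $p$ be the point mass at label $d-1$, so $r=k_{d-1}$ and the risk is $1$. The audit data can be simulated from the data in condition 3.

If $Q\in\mathrm{conv}\{P_i\}$, the fiber also contains a posterior with mass $\gamma$ on label $d$, whose risk is $1-\gamma$. An honest interval covers both risks with probability at least $1-2\delta\ge0.8$. So its length is at least $\gamma$ with probability at least $0.8$ under the first prior, and at least $0.7$ under the second.

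Now suppose $Q$ is at distance at least $\varepsilon$ from the hull. By separation, there is $\phi$ with $\|\phi\|_\infty\le1$ such that
$$\varepsilon_1=\min_i\phi^\top(P_i-Q)\in[\varepsilon,2].$$
Set $a(*)=0$ and $a(\circ)=1$. On the other symbols, set
$$a(z)=1-\frac{\gamma}{(1-\gamma)\varepsilon_1}\big\{\phi(z)-\phi^\top Q-\varepsilon_1\big\}.$$
Then $\|a\|_\infty\le1+8\gamma/\varepsilon\le G$ and $a^\top r=1$. Also $a^\top P_i\le1$, with equality for at least one $i$, and $a^\top k_y=L_y$ for $y>t$. So $a$ is a lower certificate with at most $t-1\le s$ slack labels.

If $t=1$, take $b=a$. Otherwise take $b=\mathbf 1$, which has one slack label. In both cases the law lies in $\mathcal P(s,G)$.

Under the second prior, with probability at least $0.2$ the law is in $\mathcal P(s,G)$ and the interval has length at least $\gamma$. Hence $W(s,G)\ge\gamma/5$. ∎

### A.9 Proof of Theorem 3.2

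We apply Lemma 6.1 three times. Unused symbols receive zero mass.

**The term $J^{1/4}n^{-1/2}$.** Let $t=1$ and $m=\lfloor(J-2)/2\rfloor\ge J/5$. Let $Q$ be uniform on the symbols $(i,\pm)$ with $i\le m$. Under the first prior, $P_1=Q$. Under the second, $P_1(i,\pm)=(1\pm\varepsilon\sigma_i)/(2m)$ with independent fair signs $\sigma_i$, so $\|P_1-Q\|_1=\varepsilon$.

With $\sigma'$ an independent copy of $\sigma$, the $\chi^2$ divergence between the data laws satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{\varepsilon^2}m\sum_i\sigma_i\sigma_i'\Big)^n\le\exp\Big(\frac{n^2\varepsilon^4}{2m}\Big).$$
So $\varepsilon=\min\{1,m^{1/4}/(10\sqrt n)\}$ is admissible. This proves $W\ge c\min\{1,G\tau\}$ when $N>m/320$.

**The term $(J^2/(Nn^2))^{1/4}$.** Suppose $N\le m/320$. Put $N'=40N$, $n'=20n$, $\pi=N'/m\le1/8$ and $\beta=n'/N'\le1$.

Independently make each pair *heavy* with probability $\pi$, giving it mass $1/N'$. Otherwise the pair is *light*, with mass $1/m$. The measure $\widetilde Q$ splits every pair evenly. Under the first prior, $\widetilde P=\widetilde Q$. Under the second, $\widetilde P$ splits each light pair in proportions $(1\pm\varepsilon\sigma_i)/2$ and each heavy pair evenly. Normalize by the common total mass $w$ to obtain $Q$ and $P_1$.

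We have $w\ge1$ and $\mathbb Ew\le2$. By Markov's inequality, with probability at least $1/2$, both $w\le8$ and at least half the pairs are light. On that event $\|P_1-Q\|_1\ge\varepsilon/16$ under the second prior.

Observe Poisson samples with intensities $N'\widetilde Q$ and $n'\widetilde P$. With probability at least $0.99$, they contain at least $2N$ and $n$ draws. It therefore suffices to bound the total variation of the Poisson experiment by $0.08$.

Pairs are independent in that experiment. The outcome for one pair consists of $j$ signs from $\widetilde Q$ and $j'$ signs from $\widetilde P$. Let $\Pi$ be its law when the pair is heavy. Let $\Pi_0,\Pi_1$ be its laws under the two priors when the pair is light. Comparing Poisson probabilities and averaging over $\sigma_i$ gives
$$\Pi_0\le e^2\pi^{j+j'}\Pi,\qquad |\Pi_1-\Pi_0|\le\varepsilon^22^{j'}\mathbf 1\{j'\ge2\}\,\Pi_0.$$
Hence $|\Pi_1-\Pi_0|\le C\varepsilon^2\pi^2\mathbf 1\{j'\ge2\}\Pi$.

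Both mixture laws dominate $\pi\Pi$, and $\Pi(j'\ge2)\le\beta^2/2$. So the squared Hellinger distance for one pair is at most
$$\sum\frac{(\Pi_1-\Pi_0)^2}{\pi\Pi}\le C\varepsilon^4\pi^3\beta^2.$$
Summing over the pairs gives $C\varepsilon^4Nn^2/m^2$. Thus $\varepsilon=\min\{1,c(m^2/(Nn^2))^{1/4}\}$ is admissible. This proves $W\ge c\min\{1,G\tau\}$ in the remaining case.

**The slack term.** Now let $m=\lfloor\min(s,J-3)/2\rfloor$. If $m=0$, then $\bar s\le4$, and both remaining claims follow from the bound already proved. Otherwise $\bar s\le6m$.

Take $t=2m+1$, and use the symbols $\dagger$ and $(i,\pm)$ with $i\le m$. For $\theta\in[-1,1]^m$, set
$$Q(\dagger)=\tfrac14,\qquad Q(i,+)=\tfrac1{8m},\qquad Q(i,-)=\tfrac5{8m},\qquad P_1(\dagger)=\tfrac12,\qquad P_1(i,\pm)=\tfrac{1\pm\theta_i}{4m}.$$
Let the other $P_i$ be the $2m$ point masses at the symbols $(i,\pm)$. Only $P_1$ is unknown, so the argument allows $N=\infty$.

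If $\theta\le0$, then $P_1/2\le Q$ with equality at $\dagger$, so $Q$ lies in the hull. For general $\theta$, a mixture with weight $\omega$ on $P_1$ has $\ell_1$ distance from $Q$ at least
$$\frac{|\omega-1/2|}2+\sum_i\Big(\frac{\omega(1+\theta_i)}{4m}-\frac1{8m}\Big)_+\ \ge\ \frac1{8m}\sum_i(\theta_i)_+.\tag{A.10}$$

Fix an integer $\ell\ge1$. Let
$$x_j=\frac{\cos(j\pi/\ell)-1}2\quad(0\le j\le\ell),\qquad x_*=\frac{\cosh(1/\ell)-1}2\in\Big[\frac1{4\ell^2},1\Big],$$
where $\pi$ again has its usual meaning. Lagrange interpolation gives coefficients $c_j$, of sign $(-1)^j$, such that $f(x_*)=\sum_jc_jf(x_j)$ for every polynomial $f$ of degree at most $\ell$.

Taking $f=1$ gives $\sum_jc_j=1$. Taking the Chebyshev polynomial $f(x)=T_\ell(2x+1)$ gives $\sum_j|c_j|=\cosh1$. Thus $Z=\sum_j(c_j)_+=(1+\cosh1)/2<4/3$. The probability measures
$$\mu_0=\frac1Z\sum_j(c_j)_+\delta_{x_j},\qquad \mu_1=\frac1Z\Big(\delta_{x_*}+\sum_j(-c_j)_+\delta_{x_j}\Big)$$
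have the same first $\ell$ moments. The first is supported on $[-1,0]$, and the second gives mass at least $3/4$ to $x_*$.

For $\varrho\in(0,1]$, draw the values $\theta_i/\varrho$ independently from $\mu_0$ under the first prior and from $\mu_1$ under the second. By Markov's inequality and (A.10), conditions 1 and 2 of Lemma 6.1 hold with $\varepsilon=\varrho/(64\ell^2)$.

Condition on which draws from $P_1$ fall in each pair. This allocation does not depend on $\theta$. Suppose pair $i$ receives $n_i$ draws, with signs $\sigma_1,\dots,\sigma_{n_i}$. Relative to fair signs, their density is
$$\sum_{E\subseteq\{1,\dots,n_i\}}\mathbb E\big[\theta_i^{|E|}\big]\prod_{j\in E}\sigma_j.$$
The coefficients under the two priors agree for $|E|\le\ell$, and otherwise differ by at most $2\varrho^{|E|}$. By Parseval's identity, the total variation for this pair is at most $\{\sum_{j>\ell}\binom{n_i}j\varrho^{2j}\}^{1/2}$.

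Sum over the pairs, and use Jensen's inequality with $\mathbb E\binom{n_i}j\le(n/m)^j/j!$. The total variation between the data laws is at most
$$m\Big\{\sum_{j>\ell}\frac{(n\varrho^2/m)^j}{j!}\Big\}^{1/2}.\tag{A.11}$$
With $\varrho^2=\min\{1,m/n\}$ and $\ell=\lceil2\log_2(20m)\rceil$, this is at most $m2^{(1-\ell)/2}<1/10$. Lemma 6.1 gives the second term of (3.1). Averaging the two lower bounds proves (3.1).

Finally, if $n\le\bar s^{\,\kappa}$, then $n/m\le6m^{-(1-\kappa)}$. Take $\varrho=1$, and choose $\ell\ge2/(1-\kappa)$ large enough that $\sum_{j>\ell}6^j/j!\le1/100$. Then (A.11) is at most $1/10$. This $\ell$ depends only on $\kappa$, so $W(s,G)\ge c_\kappa$. ∎
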